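\documentclass[10pt]{article}

\usepackage[letterpaper,textwidth=6in,textheight=8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jh}{\widehat{\mathcal{J}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vh}{\widehat{\mathcal{V}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bt}{\bm{t}}
\newcommand{\br}{\bm{r}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
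\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\eH}{\varepsilon_H}
\newcommand{\eloc}{\varepsilon_{\mathrm{loc}}}
\newcommand{\estab}{\varepsilon_{\mathrm{stab}}}
\newcommand{\Dtot}{\overline{\Delta}_{\mathrm{tot}}}
\newcommand{\ddeg}{d_{\mathrm{deg}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf A Rank-Drop Proof of Coded Hankel Recovery:\\
Support Identification without Subspace Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of a matrix-pencil method is commonly proved by comparing noisy
and exact singular subspaces and then applying an eigenvalue perturbation
theorem.  The end-to-end recovery theorem of Deng and Yang for coded Hankel
polynomial chaos (CH-PC) rests on such an argument.  We prove their theorem,
for the same decoder and under the same hypotheses, without either step.  At a
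true node the exact Hankel pencil loses rank, and so does every square
compression of it to the model order.  The determinant of the computed pencil
is therefore small at each true node, and the pigeonhole principle matches the
computed nodes to the true ones with an error linear in the noise.  Counting
the unfavorable phases then gives the voting bound and removes its prefactor,
the size of the candidate set.  The only perturbation result quoted is Weyl's
inequality for singular values.  The exact-data recovery theorem follows from
the same rank drop.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A polynomial chaos expansion (PCE) writes a function of random inputs in a
basis of orthonormal polynomials \cite{XiuKarniadakis2002}.  When few
coefficients are nonzero, their multi-indices are often sought by sparse
regression \cite{BlatmanSudret2011}.  The CH-PC method of Deng and Yang
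\cite{DengYang2026} instead turns the data into exponential sums, finds the
nodes of these sums with a Hankel pencil, reads the multi-indices from ratios
of amplitudes, and takes a majority vote over random phases.  Amplitude ratios
along shifted sampling lines had been used for multivariate exponential
analysis by Cuyt and Lee \cite{CuytLee2018}.  The theory in
\cite{DengYang2026} starts from an exact recovery theorem (Theorem~2.5 there)
and culminates in an end-to-end guarantee for noisy observations
(Theorem~3.13 there).  We regard the latter as the main theorem, and we prove
both.

The substantial step is to show that the noisy, SVD-compressed pencil has
exactly one eigenvalue near each true node, with an error linear in the noise.
For this step, \cite[Lemma~3.10]{DengYang2026} refers to the perturbation
theory of singular subspaces and pencils, supported by a Neumann-series
estimate and the Bauer--Fike theorem in an appendix.  Complete arguments are
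available for closely related algorithms.  Moitra \cite{Moitra2015} uses
Wedin's theorem, an alignment of bases, and a Gershgorin-type theorem for
pencils; see \cite{Fannjiang2016,LiLiaoFannjiang2020} for ESPRIT.  The shortest
treatment we know is the recent ESPRIT analysis of Huang and Liu
\cite{HuangLiu2026}.  It bounds the rotation of a singular subspace directly,
conjugates the computed matrix to a nearly diagonal one, and quotes a spectral
matching theorem.  The question considered here is whether the CH-PC theorem
needs any comparison of subspaces or any eigenvalue perturbation theorem.

It needs neither.  Let $s$ be the number of modes.  At a true node $z$, the
exact pencil $\J_1-z\J_0$ has rank less than $s$.  Hence the $s\times s$ matrix
$U^*(\J_1-z\J_0)V$ is singular for \emph{all} $U$ and $V$, including those
computed from noisy data, and it does not matter how far the singular vectors
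have moved.  The computed characteristic polynomial is thus small at each of
the $s$ true nodes and has a root near each of them.  It has only $s$ roots, so
this already gives the matching.

The ingredients have earlier sources.  The description of the nodes as
rank-reducing numbers is the basis of the method of Hua and Sarkar
\cite{HuaSarkar1990}.  Bounding a product of eigenvalue distances by a
determinant with one small factor is the device behind Elsner's theorem
\cite{Elsner1985}.  Fannjiang \cite{Fannjiang2016} applied that theorem to
ESPRIT, after estimating the error in the ESPRIT matrix, and obtained a
H\"older bound in Hausdorff distance.  Treating an exact eigenvalue as an
approximate eigenvalue of a compression is familiar from the Rayleigh--Ritz
analysis of Jia and Stewart \cite{JiaStewart2001}.  Our least-squares step is
the usual one, as in \cite{Moitra2015}, and the voting step is the textbook
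amplification argument for randomized algorithms
\cite[Section~10.2]{Sipser2013}.  The elementary estimates for the Hankel
noise, the rank threshold, and the rounding margin follow \cite{DengYang2026}
and are proved again below.

The contributions are twofold.  First, applying the determinant bound directly
to the rank drop replaces the subspace and pencil perturbation theory by one
short lemma with explicit constants.  Second, one binomial count replaces the
mode-by-mode analysis of the vote and removes the factor $|\A|$, the number of
candidate modes, from the failure bound.  Section~\ref{sec:exact} introduces the
probes and proves exact recovery, Section~\ref{sec:noisy} proves the end-to-end
theorem, and Section~\ref{sec:scope} discusses the scope of the argument.

\section{Phase-coded probes and exact spectral recovery}
\label{sec:exact}

This section recalls the construction of \cite{DengYang2026} and records the
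two rank properties on which all later arguments depend.  Throughout,
$\norm{\cdot}$ is the Euclidean or spectral norm, and $\sigma_i(M)$ is the
$i$th largest singular value of $M$, taken to be zero if $i$ exceeds a
dimension of $M$.  We use Weyl's inequality
$|\sigma_i(M)-\sigma_i(M')|\le\norm{M-M'}$, valid for all matrices of equal
size \cite[Section~8.6]{GolubVanLoan2013}.

\subsection{Sparse polynomial-chaos model and coded probes}

Let $\bXi$ be a random vector with $d$ independent components, let
$\{\Psi_{\balpha}\}$ be its tensor-product orthonormal polynomials, and let
$\A\subset\mathbb N_0^d$ be a finite candidate set.  A square-integrable
response $Y$ has coefficients $c_{\balpha}=\E[Y(\bXi)\Psi_{\balpha}(\bXi)]$.
The object to be recovered is the support
\[
\Sset=\{\balpha\in\A:c_{\balpha}\ne0\}
=\{\balpha^{(1)},\ldots,\balpha^{(s)}\},\qquad s\ge1.
\]
With the kernel
$\K_{\A}(\bt,\bxi)=\sum_{\balpha\in\A}\bt^{\balpha}\Psi_{\balpha}(\bxi)$,
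linearity gives
$\E[Y(\bXi)\K_{\A}(\bt,\bXi)]=\sum_{\balpha\in\Sset}c_{\balpha}\bt^{\balpha}$.

Put $p_\ell=\max_{\balpha\in\A}\alpha_\ell$ and
$\gamma_\ell=2\pi/(p_\ell+1)$.  As in \cite{DengYang2026}, we take
$p_\ell\ge1$, since otherwise coordinate $\ell$ carries no unknown.  Fix radii
$0<r_\ell\le1$ and a phase $\btheta\in[0,2\pi)^d$.  Let $\bt^{[0]}(k)$ have
components $r_\ell e^{\ii k\theta_\ell}$, and obtain $\bt^{[\ell]}(k)$ from it
by rotating component $\ell$ through the angle $\gamma_\ell$.  For
$\nu=0,\ldots,d$, the population probes are
\begin{equation}
m_k^{[\nu]}=\E\bigl[Y(\bXi)\K_{\A}(\bt^{[\nu]}(k),\bXi)\bigr]
=\sum_{j=1}^s a_{\nu j}z_j^k,
\label{eq:probes}
\end{equation}
where
\begin{equation}
z_j=e^{\ii\btheta\cdot\balpha^{(j)}},\qquad
a_{0j}=c_{\balpha^{(j)}}\br^{\balpha^{(j)}}\ne0,\qquad
a_{\ell j}=\chi_{\ell j}a_{0j},\qquad
\chi_{\ell j}=e^{\ii\gamma_\ell\alpha^{(j)}_\ell}.
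\label{eq:codes}
\end{equation}
Write $\bm a_\nu=(a_{\nu1},\ldots,a_{\nu s})^T$.  We call $\btheta$
\emph{regular} if the nodes $z_1,\ldots,z_s$ are distinct.  The other phases
lie on finitely many hyperplanes and form a null set.

\subsection{Rank drop and exact recovery}

Fix $R,C\ge s$; an upper bound for $s$ suffices to choose them.  For
$\kappa=0,1$, let
$\Hh_\kappa^{[\nu]}=(m^{[\nu]}_{u+v+\kappa})_{0\le u<R,\,0\le v<C}$, and let
$\J_\kappa$ be the vertical stack of
$\Hh_\kappa^{[0]},\ldots,\Hh_\kappa^{[d]}$.  Put
$\V_K=(z_j^k)_{0\le k<K,\,1\le j\le s}$ and $Z=\diag(z_1,\ldots,z_s)$.  By
\eqref{eq:probes}, $\J_\kappa=\mathcal WZ^\kappa\V_C^T$, where $\mathcal W$ is
the stack of the matrices $\V_R\diag(\bm a_\nu)$.  For a regular phase, $\V_C$
and every block of $\mathcal W$ have full column rank, whereas $Z-z_jI$ is
singular.  Therefore
\begin{equation}
\rank\J_0=s,\qquad \rank(\J_1-z_j\J_0)<s\quad(j=1,\ldots,s),
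\label{eq:drop}
\end{equation}
and the same holds for the base pair $(\Hh_0^{[0]},\Hh_1^{[0]})$.

The next statement contains \cite[Theorem~2.5 and
Proposition~3.1]{DengYang2026}.  Its proof is the classical rank-reduction
argument, which Section~\ref{sec:noisy} will carry over to noisy data.

\begin{theorem}[Recovery from exact probes]
\label{thm:exact}
Let $\btheta$ be regular, and let $(M_0,M_1)$ be $(\Hh_0^{[0]},\Hh_1^{[0]})$ or
$(\J_0,\J_1)$.  Then $\rank M_0=s$.  If the columns of $U$ and $V$ are
orthonormal bases of the ranges of $M_0$ and $M_0^*$, then $U^*M_0V$ is
nonsingular and the pencil $(U^*M_1V,U^*M_0V)$ has exactly the eigenvalues
$z_1,\ldots,z_s$.  Each $\bm a_\nu$ is the unique solution of
$\V_s\bm a_\nu=(m_k^{[\nu]})_{0\le k<s}$.  The degree $\alpha_\ell^{(j)}$ is the
unique minimizer of $|a_{\ell j}/a_{0j}-e^{\ii\gamma_\ell n}|$ over
$n\in\{0,\ldots,p_\ell\}$, and
$c_{\balpha^{(j)}}=a_{0j}/\br^{\balpha^{(j)}}$.
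\end{theorem}

\begin{proof}
By \eqref{eq:drop}, $M_0=U(U^*M_0V)V^*$ has rank $s$, so $U^*M_0V$ is
nonsingular.  The polynomial $\det U^*(M_1-\lambda M_0)V$ therefore has degree
$s$, and by \eqref{eq:drop} it vanishes at the $s$ distinct nodes.  The
remaining claims restate \eqref{eq:probes} and \eqref{eq:codes}, because $\V_s$
is invertible and the numbers $e^{\ii\gamma_\ell n}$, $0\le n\le p_\ell$, are
distinct.
\end{proof}

\section{Coded Hankel recovery from noisy observations}
\label{sec:noisy}

This section proves the end-to-end theorem.  We state the decoder, locate its
nodes by means of \eqref{eq:drop}, pass from the nodes to the support, and
finally count the phases on which decoding may fail.

\subsection{Observed probes and the joint decoder}

Fix input points $\bxi^{(1)},\ldots,\bxi^{(N)}$ and sampling or quadrature
weights $w_n$.  The observations are
\begin{equation}
y^{(n)}=Y(\bxi^{(n)})+\varepsilon_n,\qquad
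\beps=(\varepsilon_1,\ldots,\varepsilon_N)^T\sim\mathcal N(0,\sigma^2I_N).
\label{eq:model}
\end{equation}
Let $B(\btheta)$ have entries
$B(\btheta)_{(\nu,k),n}=w_n\K_{\A}(\bt^{[\nu]}(k),\bxi^{(n)})$ for
$0\le\nu\le d$ and $0\le k<R+C$.  The observed probes $\widehat m_k^{[\nu]}$
are the entries of $B(\btheta)\bm y$, where $\bm y=(y^{(n)})_{n=1}^N$.  Let
$\Jh_\kappa$ be the stacked Hankel matrices formed from them, and set
\[
\eH=\eH(\btheta)=\max_{\kappa=0,1}\norm{\Jh_\kappa-\J_\kappa}.
\]
Fix the number $K$ of probes used to fit amplitudes, with $s\le K\le R+C$.  For
one phase, the decoder of \cite{DengYang2026} is the following.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=1.8cm]
\item Unless the order is supplied, take it to be the number of singular values
of $\Jh_0$ that exceed a threshold $\tau$.
\item Let $U$ and $V$ hold that many leading left and right singular vectors of
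$\Jh_0$.  Compute the roots $\widehat z_j$ of
$\det U^*(\Jh_1-\lambda\Jh_0)V$, listed with multiplicity.
\item With $\Vh_K=(\widehat z_j^{\,k})_{0\le k<K,\,j}$, compute the
least-squares amplitudes
$\widehat{\bm a}_\nu=\Vh_K^\dagger(\widehat m_k^{[\nu]})_{0\le k<K}$.
\item For each $j$ and $\ell$, choose the $n\in\{0,\ldots,p_\ell\}$ for which
$e^{\ii\gamma_\ell n}$ is nearest to $\widehat a_{\ell j}/\widehat a_{0j}$.
Return those of the resulting multi-indices that lie in $\A$.
\end{enumerate}

Other bases of the same subspaces in Step~2 give the same roots.  If a step is
undefined, the output may be any subset of $\A$.

\subsection{Node localization by a determinant}

Fix a regular phase.  Let $g=\min_{i\ne j}|z_i-z_j|\le2$, with $g=2$ if $s=1$,
and put
\[
\mu=\sigma_s(\J_0)>0,\qquad
L=\norm{\J_0}+\norm{\J_1}+\mu,\qquad
\Gamma=\frac4\mu\Bigl(\frac{4L}{\mu g}\Bigr)^{s-1}.
\]

\begin{lemma}[One computed node near each true node]
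\label{lem:nodes}
Suppose that $\eH\le\mu/2$ and $\Gamma\eH<g/2$.  Then Step~2 with order $s$
yields $s$ roots, and they can be labeled so that
$|\widehat z_j-z_j|\le\Gamma\eH$ for every $j$.
\end{lemma}

\begin{proof}
The matrix $U^*\Jh_0V$ is diagonal, and by Weyl's inequality its diagonal
entries are at least $\mu/2$.  Hence the polynomial in Step~2 has degree $s$,
and its leading coefficient has modulus at least $(\mu/2)^s$.

Fix $j$.  Since $|z_j|=1$, the $s\times s$ matrix $U^*(\Jh_1-z_j\Jh_0)V$ is
within $2\eH$ of $U^*(\J_1-z_j\J_0)V$, which is singular by \eqref{eq:drop}.
Its smallest singular value is thus at most $2\eH$, and the others are at most
$L$.  Consequently
\[
\Bigl(\frac\mu2\Bigr)^s\prod_{i=1}^s|\widehat z_i-z_j|
\le\bigl|\det U^*(\Jh_1-z_j\Jh_0)V\bigr|\le2\eH L^{s-1},
\]
that is,
\begin{equation}
\prod_{i=1}^s|\widehat z_i-z_j|\le\Gamma\eH\,(g/2)^{s-1}<(g/2)^s.
\label{eq:product}
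\end{equation}
So the open disc of radius $g/2$ about $z_j$ contains a root.  These $s$ discs
are disjoint and there are $s$ roots, so each disc contains exactly one; call
it $\widehat z_j$.  The other $s-1$ factors in \eqref{eq:product} are at least
$g/2$, which leaves $|\widehat z_j-z_j|\le\Gamma\eH$.
\end{proof}

\subsection{Amplitude stability and discrete decoding}

The end-to-end theorem is stated in terms of three local constants whose values
are left unspecified in \cite{DengYang2026}.  To cover every possible choice,
call a triple of positive numbers $(\eloc,K_z,K_a)$ \emph{admissible} for
$\btheta$ if $\eloc\le\mu/4$ and, whenever $\eH<\eloc$, the output of Steps~2
and~3 with order $s$ has a labeling for which
\begin{equation}
|\widehat z_j-z_j|\le K_z\eH,\qquad
|\widehat a_{\nu j}-a_{\nu j}|\le K_a\eH\qquad\text{for all }j,\nu.
\label{eq:admissible}
\end{equation}
The existence of such a triple is the content of
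\cite[Lemma~3.10]{DengYang2026}.  We now exhibit one.

\begin{lemma}[Explicit admissible constants]
\label{lem:constants}
For a regular phase, let $\omega=\sigma_s(\V_K)>0$ and
$b=2^K\sqrt s\,\Gamma$.  The following triple is admissible:
\[
\eloc=\min\Bigl\{\frac\mu4,\frac g{2\Gamma},\frac\omega{2b}\Bigr\},\qquad
K_z=\Gamma,\qquad
K_a=\frac2\omega\bigl(\sqrt K+b\norm{\bm a_0}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\eH<\eloc$.  Lemma~\ref{lem:nodes} gives the node bound, and in particular
$|\widehat z_j|\le2$.  Hence $|\widehat z_j^{\,k}-z_j^k|\le2^k\Gamma\eH$, and
summing squares gives $\norm{\Vh_K-\V_K}\le b\eH\le\omega/2$.  Thus $\Vh_K$ has
full column rank, $\norm{\Vh_K^\dagger}\le2/\omega$, and
\[
\widehat{\bm a}_\nu-\bm a_\nu
=\Vh_K^\dagger\Bigl[(\widehat m_k^{[\nu]}-m_k^{[\nu]})_{0\le k<K}
+(\V_K-\Vh_K)\bm a_\nu\Bigr].
\]
Each probe error is an entry of $\Jh_0-\J_0$ or $\Jh_1-\J_1$, so its modulus is
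at most $\eH$.  Since $\norm{\bm a_\nu}=\norm{\bm a_0}$, the right-hand side
has norm at most $K_a\eH$.
\end{proof}

Let $a_{\min}=\min_j|a_{0j}|$, and let
$\ddeg=\min_\ell2\sin(\pi/(p_\ell+1))\le2$ be the least distance between two
roots of unity competing in Step~4.  Given any admissible triple, the stability
radius of \cite{DengYang2026} is
\begin{equation}
\estab(\btheta)=\min\Bigl\{\eloc,\frac g{3K_z},
\frac{a_{\min}\ddeg}{8K_a}\Bigr\}.
\label{eq:stab}
\end{equation}
On the null set of irregular phases we put $\estab=0$.

\begin{proposition}[Support recovery for one phase]
\label{prop:phase}
Suppose that $\eH<\estab(\btheta)$, and that Step~1 is given either the order
$s$ or a threshold with $\eH\le\tau<\estab(\btheta)$.  Then the decoder returns
$\Sset$.
\end{proposition}

\begin{proof}
If a threshold is used, then $\eH\le\tau<\mu/4$, and Weyl's inequality gives
\[
\sigma_{s+1}(\Jh_0)\le\eH\le\tau<\mu-\eH\le\sigma_s(\Jh_0).
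\]
So the order is $s$ in both cases.  By \eqref{eq:admissible}, every amplitude
error is less than $a_{\min}\ddeg/8\le a_{\min}/4$.  Hence
\[
\Bigl|\frac{\widehat a_{\ell j}}{\widehat a_{0j}}-\chi_{\ell j}\Bigr|
=\frac{|(\widehat a_{\ell j}-a_{\ell j})
-\chi_{\ell j}(\widehat a_{0j}-a_{0j})|}{|\widehat a_{0j}|}
<\frac{a_{\min}\ddeg/4}{a_{\min}/2}=\frac{\ddeg}2,
\]
and Step~4 selects $\alpha_\ell^{(j)}$.
\end{proof}

\subsection{Observation noise and phase voting}

Let $\J_{\kappa,N}$ denote $\Jh_\kappa$ at $\beps=0$, so that
$\J_{\kappa,N}-\J_\kappa$ is the integration error.  For $0<\delta<1$, define
\begin{gather*}
\overline\eta_H=\sup_{\btheta}\max_{\kappa=0,1}\norm{\J_{\kappa,N}-\J_\kappa},
\qquad
\beta_{\mathrm{op}}=\sup_{\btheta}\norm{B(\btheta)},\qquad
h=\min\{R,C\},\\
\Dtot(\delta)=\overline\eta_H+\sqrt h\,\sigma\beta_{\mathrm{op}}
\Bigl(\sqrt N+\sqrt{2\log(1/\delta)}\Bigr).
\end{gather*}
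Choose admissible triples that depend measurably on $\btheta$.  Those of
Lemma~\ref{lem:constants} are one such choice, since they are continuous on the
regular phases.  Call a phase \emph{bad} if
$\estab(\btheta)\le\Dtot(\delta)$, and let $\pi_\delta$ be the probability that
a uniform phase is bad.  Finally, run the decoder on the same observations with
$Q$ phases, and let $\widehat{\Sset}_{1/2}$ consist of the multi-indices
returned at least $Q/2$ times.

\begin{theorem}[End-to-end recovery by majority vote]
\label{thm:main}
Assume \eqref{eq:model}, and let the $Q$ phases be independent and uniform on
$[0,2\pi)^d$.  Let Step~1 use the threshold $\eH(\btheta)$, the threshold
$\Dtot(\delta)$, or the supplied order $s$.  If $\pi_\delta<1/2$, then
\begin{equation}
\Pp\bigl(\widehat{\Sset}_{1/2}\ne\Sset\bigr)
\le\delta+\bigl(4\pi_\delta(1-\pi_\delta)\bigr)^{Q/2}
\le\delta+\exp\Bigl[-2Q\Bigl(\frac12-\pi_\delta\Bigr)^2\Bigr].
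\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
The matrix $\Jh_\kappa-\J_{\kappa,N}$ is filled with coordinates of
$B(\btheta)\beps$, each used at most $h$ times.  Bounding its spectral norm by
its Frobenius norm gives
$\eH(\btheta)\le\overline\eta_H+\sqrt h\,\beta_{\mathrm{op}}\norm{\beps}$ for
every $\btheta$.  Write $\beps=\sigma\bm x$ with $\bm x$ standard normal, and
put $u=1+\sqrt{2\log(1/\delta)/N}$.  The variable
$\exp((1-u^{-2})\norm{\bm x}^2/2)$ has mean $u^N$, so Markov's inequality and
$u\le e^{u-1}$ give the usual chi-square bound
\[
\Pp\bigl(\norm{\bm x}>u\sqrt N\bigr)\le u^Ne^{-N(u^2-1)/2}
\le e^{-N(u-1)^2/2}=\delta.
\]
Thus, with probability at least $1-\delta$, we have
$\eH(\btheta)\le\Dtot(\delta)$ for all $\btheta$.

On this event, Proposition~\ref{prop:phase} shows that every phase that is not
bad returns exactly $\Sset$.  If more than half of the outputs equal $\Sset$,
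then $\widehat{\Sset}_{1/2}=\Sset$, whatever the other outputs are.  It remains
to bound the probability that at least half of the phases are bad.  Since
$\pi_\delta<1-\pi_\delta$, this probability is
\[
\sum_{k\ge Q/2}\binom Qk\pi_\delta^k(1-\pi_\delta)^{Q-k}
\le2^Q\bigl(\pi_\delta(1-\pi_\delta)\bigr)^{Q/2}.
\]
This proves the first inequality.  The second follows from
$4\pi_\delta(1-\pi_\delta)=1-4(\frac12-\pi_\delta)^2$ and $1-x\le e^{-x}$.
\end{proof}

The bound in \cite[Theorem~3.13]{DengYang2026} is
$\delta+|\A|\exp[-2Q(\frac12-\pi_\delta)^2]$, with the same definitions of
$\Dtot(\delta)$, $\estab$, and $\pi_\delta$, and its proof uses the threshold
$\eH(\btheta)$.  Theorem~\ref{thm:main} holds for every admissible choice of
the local constants, so it contains that result in full.

\section{Scope of the argument}
\label{sec:scope}

The proof of Lemma~\ref{lem:nodes} uses only two properties of $U$ and $V$:
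their columns are orthonormal, and $|\det U^*\Jh_0V|$ is bounded below.  With
the constant adjusted, it applies to any compression with these properties,
such as a selection of $s$ rows and $s$ columns whose minor is not too small.
Such a compression need not be close to the signal subspaces, so no subspace
estimate is implicit in the proof.

The direction of the estimate also matters.  A bound of Bauer--Fike type places
each computed eigenvalue near some true node.  Several eigenvalues could then
lie near the same node, and a further argument, usually continuity of the
spectrum, is needed to exclude this.  The issue is explicit in
\cite[Remark~2]{SegmanEtAl2026}, which studies the same compressed pencil with
an overestimated order.  Inequality \eqref{eq:product} places a computed
eigenvalue near each true node, and then counting suffices.

The constants in Lemma~\ref{lem:constants} are exponential in $s$ and $K$.  They
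establish the finiteness asserted in \cite{DengYang2026}, but they do not give
the sharp resolution rates that are the purpose of
\cite{Moitra2015,LiLiaoFannjiang2020,HuangLiu2026}.  Any sharper admissible
triple can be inserted into Theorem~\ref{thm:main} without changing its proof.
Because $\estab>0$ almost everywhere, the hypothesis $\pi_\delta<1/2$ holds
whenever $\Dtot(\delta)$ is small enough.  The candidate set still influences
$\pi_\delta$ through $\overline\eta_H$, $\beta_{\mathrm{op}}$, and $\ddeg$.
Like the original theorem, Theorem~\ref{thm:main} does not estimate
$\overline\eta_H$ and does not cover deliberate overestimation of the order.

\section{Conclusion}
\label{sec:conclusion}

The exact and noisy recovery theorems for CH-PC both follow from the rank drop
of the Hankel pencil at its nodes.  With exact probes, the determinant of the
compressed pencil vanishes at every node.  With noisy probes it is small there,
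and this locates all of its roots.  A least-squares identity, rounding, and one
binomial estimate then give the end-to-end guarantee without the factor $|\A|$.

\end{document}
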